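# Federated Learning With Energy Harvesting Devices: An Approximation Scheme for Every Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract—**In federated learning (FL) with energy harvesting devices, a server decides in every time slot which of $N$ devices use its $R$ resource blocks, and at what power. This is a Markov decision process (MDP) with exponentially many states. Known low-complexity policies are provably near-optimal only when $R$ is large. We give a polynomial-time approximation scheme for every $N$, $R$ and horizon $T$. For fixed accuracy $\epsilon$, battery size and channel memory, its expected number of delivered model updates is within $\epsilon RT$ of the true optimum. Harvesting rates, fading laws and power levels may differ arbitrarily across devices. The scheme sorts devices by recharging time and summarizes all slower devices by a Poisson stream of bids of constant dimension. Dynamic programming then runs over time scales instead of joint battery states. For the long-run average reward, the guarantee is multiplicative when nonzero success probabilities are bounded below. Finally, we show that the running time cannot be made polynomial in $1/\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with unit batteries, i.i.d. fading and one resource block.

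## I. Introduction

Energy harvesting (EH) allows edge devices to take part in federated learning (FL) without battery replacement [1], [2]. It also couples the training rounds. Energy spent now is unavailable when the channel improves, while energy kept too long is lost to overflow. The server must weigh these risks for all devices at once, because they share a few resource blocks.

In [2], Zhang, Cao and Letaief derived a convergence bound for EH FL and cast its minimization as a Markov decision process (MDP). They studied a decentralized version in [3]. Since the MDP is exponentially large, they proposed a relax-and-truncate policy. Expressed in delivered updates, the loss bound in [2, Theorem 5] is $TN^{3/2}/R$. No policy delivers more than $RT$ updates, so this bound is informative only when $R>N^{3/4}$. It leaves open the case of many devices sharing a narrow band.

The problem is a weakly coupled MDP, a class that contains restless bandits [4] and is PSPACE-hard in general [5]. Per-arm gaps of order $1/\sqrt N$ were obtained for identical arms in [6] and for heterogeneous arms in [7], [8]. In [9], a gap of order $1/N$ was obtained for identical arms under non-degeneracy and stability conditions. These results take a budget proportional to $N$ and compare with a linear programming (LP) relaxation. That comparison fails for small budgets. Suppose that $R=1$, energy is ample, and each channel is usable with probability $1/N$. The relaxation promises one update per slot, but the optimum tends to $1-1/e$.

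For small budgets, constant-factor approximations are known for structured restless bandits [10]. In [11], an approximation scheme was given for arms whose payoff is a concave increasing function of the time since their last use. In [12], a myopic EH policy was proved optimal in special cases. To our knowledge, no approximation scheme was known for heterogeneous devices with random energy arrivals and fading. The obstacle is that recharging times can span arbitrarily many scales, so neither a bounded lookahead nor a bounded number of device types describes the system. Our contributions are as follows.

1) We give a polynomial-time approximation scheme for joint scheduling and power control that holds for every bandwidth. It competes with the optimal policy itself.

2) We approximate the optimal value by a recursion over time scales, and attain that value by a hierarchical pricing policy.

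3) We show that a fully polynomial scheme is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We use several known tools: shifting [13], Poisson approximation [14], [15], sparse sampling [16], price updates by online gradient methods [17], [18], and simulated copies of the devices, as in [6]. The separate treatment of frequently and rarely used arms appears in [11]. The new ingredients are the recursion and its two-sided analysis, whose errors stay bounded over any number of time scales.

Section II gives the model and Section III states the results. Sections IV–VI develop the scheme, and Section VII concludes. The longer proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the $\ell_1$ norm and $\mathbf 1$ is the all-ones vector. Minima, positive parts and inequalities of vectors are entrywise.

## II. System Model

### A. Learning and Communication Model

In each slot $t=1,\dots,T$, the server schedules at most $R$ devices. A scheduled device $n$ trains locally and uploads with a power $p$ from a finite set. In channel state $h$, the update arrives with probability $r_n(h,p)$. The only policy-dependent term in the convergence bound of [2] is proportional to $NT$ minus the expected number of delivered updates. We therefore call $r_n(h,p)$ the reward. Any table with values in $[0,1]$ is allowed, so device weights can be included.

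The channel $h_{n,t}$ is a finite Markov chain with transition matrix $\Psi_n$ and stationary law $\pi_n$.

**Assumption 1** (Bounded channel memory). There is an integer $\Gamma$ such that, for all $n,h,h'$,
$$\Psi_n(h,h')\le\Gamma\pi_n(h'),\qquad \tfrac12\|\Psi_n^{\Gamma}(h,\cdot)-\pi_n\|\le\tfrac14 .$$

Every i.i.d. fading law satisfies this with $\Gamma=1$, however many states it has and however rare they are. Any fixed finite family of irreducible aperiodic Markov channels satisfies it for some $\Gamma$. Applying the first inequality to the last step of the chain, and the second to the earlier steps, gives
$$|\Psi_n^t(h,h')-\pi_n(h')|\le\Gamma\,2^{-\lfloor (t-1)/\Gamma\rfloor}\pi_n(h').\tag{1}$$

### B. Energy Harvesting Model

Batteries take values in $\{0,\dots,B\}$. A transmission costs an integer $e_n(h,p)\ge1$, which may not exceed the battery level. The harvests $u_{n,t}\in\{0,\dots,B\}$ are i.i.d. over time, and $\lambda_n=\mathbb P(u_{n,t}>0)$. If $e_{n,t}$ is the energy spent, then
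$$b_{n,t+1}=\min\{b_{n,t}-e_{n,t}+u_{n,t},B\}.\tag{2}$$
All channel and harvest processes are independent.

### C. Problem Formulation

**Problem 1.** Start from full batteries and arbitrary channel states. Maximize the expected total reward over policies that observe all current and past channel and battery states.

The optimal value is denoted by $\mathrm{OPT}$. The input consists of $R$, $T$ and the tables describing the devices.

## III. Approximability of the Scheduling Problem

**Theorem 1.** Fix $\epsilon>0$, $B$ and $\Gamma$. For every instance satisfying Assumption 1, there is a randomized policy whose expected reward is at least $\mathrm{OPT}-\epsilon RT$. It can be computed and executed in time polynomial in the input size and $T$.

The proof occupies Sections IV–VI.

**Corollary 1.** Fix $\epsilon,B,\Gamma$, let $\lambda_{\min}=\min_n\lambda_n>0$, and let $g^*$ be the optimal long-run average reward. From any initial state, an average reward of at least $g^*-\epsilon R$ can be attained with time per slot polynomial in the input size and $1/\lambda_{\min}$. If all nonzero rewards are at least a fixed $r_{\min}>0$, then $(1-\epsilon)g^*$ can be attained.

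*Proof.* See Appendix E. ∎

**Theorem 2.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm attains the guarantee of Theorem 1 in time polynomial in the input size, $T$ and $1/\epsilon$. This holds even for $R=B=1$, one power level, and i.i.d. channels with four states per device.

*Proof.* See Appendix F. ∎

**Remark 1.** The curse of dimensionality can thus be removed at every fixed accuracy and every bandwidth, at a price that is superpolynomial in $1/\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The degree of our polynomial depends on $\epsilon$, $B$ and $\Gamma$ and is very large. Theorem 1 is a complexity result, and the scheme is not meant for direct deployment.

## IV. Time-Scale Decomposition

Let $\epsilon=1/M$ for an integer $M\ge2$. It suffices to prove Theorem 1 with error $O(\epsilon)RT$, where the hidden factor depends only on $B$. The symbol $\lesssim$, and constants in exponents, may depend on $M,B,\Gamma$. The construction has one large constant $k_0$, chosen last. We write $o(1)$ for quantities that vanish as $k_0\to\infty$, uniformly over instances.

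### A. Virtual Batteries and Two Easy Regimes

A *virtual battery* starts at the real level, obeys (2), sees some or all of the real harvests, and may be lowered at will. Any other increase is an *injection*. A virtual transmission that spends $e$ is executed, at real cost at most $e$, if the real battery holds $e$. Otherwise it *fails*. A *change* of a battery is a transmission that lowers it or a harvest that raises it.

**Lemma 1.** (a) The number of failures is at most the total injected energy.

(b) Suppose that some devices start full and make at most $R$ transmissions per slot. Their number of changes is at most $B+1$ times their number of transmissions. If each harvests with probability at least $\lambda$, their expected total missing energy is at most $RB^2/\lambda$ at the start of every slot.

*Proof.* The positive part of the virtual level minus the real level grows only by injections, and each failure lowers it by at least one. This proves (a). In (b), each transmission creates room for at most $B$ raising harvests. Moreover, missing energy $\Delta$ is spread over at least $\Delta/B$ devices, so $\mathbb E\Delta_{t+1}\le(1-\lambda/B)(\mathbb E\Delta_t+RB)$. ∎

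Large bandwidth is handled by a standard argument. Solve the LP over the single-device state-action probabilities, with at most $R$ expected transmissions *in each slot*. Its value is at least $\mathrm{OPT}$. Run the resulting single-device policies independently on virtual batteries, and skip requests in excess of $R$. The number of requests has mean and variance at most $R$, so the loss is at most $T\sqrt R/2$. We may therefore assume $R\le M^2$.

Short horizons are handled by sparse sampling [16], in its finite-horizon form [19].

**Fact 1.** Consider an MDP with horizon $H$, at most $A$ actions per state, rewards in $[0,R]$, and a transition simulator. There is a randomized online policy within $\epsilon$ of the optimal total reward that makes $(AHR/\epsilon)^{O(H)}$ simulator calls per decision. With a further factor $O(\log(1/\xi))$, the optimal value can be estimated within $\epsilon$ with probability $1-\xi$.

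Since $R$ is bounded, our MDP has polynomially many actions. Fact 1 thus settles every bounded horizon.

### B. Levels

Draw $\ell$ uniformly from $\{0,\dots,M-1\}$. For $i\ge1$, set
$$k_i=k_0+\ell+(i-1)M,\quad Q_i=(k_i+1)^4,\quad \alpha_i=(k_i!)^{16},\quad \beta_i=\alpha_iQ_i^4 .$$
The intervals $(\alpha_i,\beta_i]$ are the *gaps*. Any fixed number lies in a gap for at most one value of $\ell$.

If $T<\beta_1$, use Fact 1. Otherwise let $m$ be the largest index with $\beta_m\le T$. For $1\le i\le m$, define
$$L_{i-1}=Q_i\alpha_i,\qquad \sigma_i=Q_iL_{i-1},\qquad g_i=Q_i\sigma_i=\beta_i/Q_i .$$
At a cost of $o(1)T$, assume that $\sigma_m$ divides $T$, and put $L_m=T$. For large $k_0$ and $1\le i\le m$,
$$\beta_i\le L_i\le\beta_{i+1}\le\min\{\alpha_{i+2},\alpha_i^2\}.\tag{3}$$

Cut time into level-$i$ *windows* of length $L_i$. Level-0 windows are called *blocks*. For $i\ge1$, cut each level-$i$ window into *frames* of length $\sigma_i$. A frame consists of $Q_i$ windows of level $i-1$.

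Devices are assigned to levels by their recharging time:

- Level 0, the *fast* devices, if $1/\lambda_n\le\alpha_1$.
- Level $i$, for $1\le i<m$, if $\beta_i<1/\lambda_n\le\alpha_{i+1}$.
- Level $m$ if $1/\lambda_n>\beta_m$, including $\lambda_n=0$.

The other devices are discarded. Devices of positive level are *slow*. Under any policy,
$$\mathbb E[\text{number of non-full level-}i\text{ devices}]\lesssim\alpha_{i+2}\tag{4}$$
at all times. This follows from Lemma 1(b) if $i<m$, and from the bound $RT$ and (3) if $i=m$.

### C. The Rounded System

Let $\mathcal Y=\{0,\epsilon,\dots,1\}$ and $\Omega=\mathcal Y^B$. The channel state of a slow device determines an *offer* $\omega\in\Omega$, where $\omega_e$ is the best reward available at cost at most $e$, rounded down. A nonzero offer of a level-$i$ device, with stationary probability $a$, is

- *frequent* if $1/a\le\alpha_i$;
- *rare* if $\beta_i<1/a\le\alpha_{i+2}$;
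- *sporadic* if $1/a>\beta_{i+2}$.

The other offers are discarded.

Round the probability of each rare offer down to the form $(1+\epsilon)^j/\alpha_{i+2}$, with integer $j\ge0$. Round the probability of each positive harvest size down to the form $(1+\epsilon)^j/\beta_{i+2}$, or to zero if it is below $1/\beta_{i+2}$. Both roundings are realized by erasing events independently.

The *rounded system* has these discards and erasures, the same bandwidth $R$, and three further rules:

1. A frequent or rare offer $\omega$ earns $\omega_e$ if the device spends $e$.
2. A sporadic offer earns $\omega_B$ and costs no energy.
3. Level-$i$ batteries are refilled at the start of every level-$i$ window, for all $i\ge0$.

Let $\widehat{\mathrm{OPT}}$ be its optimal value, with $\widehat{\mathrm{OPT}}=\mathrm{OPT}$ when $T<\beta_1$.

**Lemma 2.** $\mathbb E_\ell\,\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-O(\epsilon)RT$.

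*Proof.* See Appendix A. ∎

The *type* of a slow device consists of its level, its rounded harvest law, its set of frequent offers, and its rounded rare probabilities. The *nominal rate* $\bar a(\omega)$ of a level-$i$ type is $1/\sigma_i$ for a frequent offer, the rounded probability for a rare offer, and zero otherwise. In each type, the first $(\bar\nu+R)\alpha_{i+2}$ devices are *members*, where $\bar\nu=4RM$. Any remaining devices are *spares*.

A *class* $c$ is a type together with a battery level $b$. A *flow* is a triple $f=(c,\omega,e)$ with $\bar a_c(\omega)>0$ and $1\le e\le b$. Its reward is $r_f=\omega_e$.

Let $F_i\ge1$ bound the numbers of classes and flows at level $i$. Each rounded probability takes $\lesssim\log(\beta_{i+2}/\beta_i)\lesssim\log k_i$ values. Hence we can take $F_i=(\log k_i)^{O(1)}$, and
$$\gamma_i:=F_i/\sqrt{Q_i}\quad\text{satisfies}\quad\sum_i\gamma_i=o(1).\tag{5}$$
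An error $\lesssim\gamma_i$ per slot at each level is therefore harmless, however many levels there are.

## V. A Recursion Over Time Scales

### A. Fast Devices Facing a Stream of Bids

Let $\mathcal G$ be the set of vectors $\nu=(\nu_v)_{v\in\mathcal Y\setminus\{0\}}$ whose entries are multiples of $\epsilon^2/(m+1)$ in $[0,\bar\nu]$. To *round into* $\mathcal G$ is to round down and cap at $\bar\nu$. Write $\nu\oplus\mu=\min\{\nu+\mu,\bar\nu\mathbf 1\}$. A value $v$ is *saturated* if $\nu_v=\bar\nu$.

The *block MDP* for $\nu$ lasts $L_0$ slots and contains the fast devices, starting full. In each slot, an independent Poisson number of *bids* of each value $v$ arrives, with mean $\nu_v$. Serving a bid in that slot takes one resource block and pays $v$.

Let $W_0(\nu)$ estimate the optimal reward per slot within $\epsilon$, from one fixed vector of channel states. By Fact 1, all these estimates can be computed in polynomial time with total failure probability at most $\epsilon$. Failure costs at most $\epsilon RT$ in expectation, so we assume that they are accurate.

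**Lemma 3.** Consider a block in which the fast devices start full. Let bids come from independent bidders whose channels satisfy Assumption 1. Each bidder follows a rule, fixed at the start of the block, that maps its channel state and fresh randomness to at most one bid. Suppose that each bids with stationary probability at most $|\Omega|/\sigma_1$. Let $\Lambda_v$ be the sum of the stationary probabilities of bidding $v$. The following hold conditionally on the past.

(a) Suppose that $\Lambda_v\le\nu_v+2\epsilon^2$ for every unsaturated $v$. Then every policy collects at most $L_0(W_0(\nu)+O(\epsilon)R)$ in expectation, even with unlimited bids at the saturated values.

(b) If $\Lambda\ge\nu$, a polynomial-time routine collects at least $L_0(W_0(\nu)-O(\epsilon)R)$ in expectation.

*Proof.* See Appendix B. ∎

### B. Adding One Level

Fix $i\ge1$. Let $P$ map the vector of level-$i$ class counts to its expectation after an idle frame with rounded harvests. Let $A$ be the matrix whose column $(c,\omega,e)$ moves one device from $c$ to the class of the same type with $e$ fewer units of energy.

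**Lemma 4.** Let $S$ and $S'$ be the class counts of a set of level-$i$ devices at the start and end of a frame. Suppose that $\lesssim F_iL_i$ of them start non-full. Let $X$ count the flows through which they spend, labeled by the class at the moment of spending, with $\|X\|\le R\sigma_i$. Then
$$\mathbb E\|S'-PS-AX\|\lesssim\gamma_i\sigma_i .$$

*Proof.* Let $S^{\rm idle}$ be the final counts with the same harvests and no spending. It has mean $PS$, and only non-full devices contribute to its variance. By (3), $\mathbb E\|S^{\rm idle}-PS\|\lesssim F_i\sqrt{L_i}\le F_i\alpha_i$.

A harvest moves a device identically in the two systems unless the device has already spent in the frame. Each exceptional harvest adds at most 4 to $\|S'-S^{\rm idle}-AX\|$. Their expected number is at most $R\sigma_i^2/\beta_i=R\sigma_i/Q_i^2$. ∎

The recursion uses three finite sets.

- A *state* $s$ distributes the members of each type among its classes. Its non-full entries are multiples of $L_{i-1}$ and sum to at most $RL_i$. The all-full state is $s^\circ$.
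- A *quota* $x$ is a nonnegative vector indexed by flows. Its entries are multiples of $L_{i-1}$, and $\|x\|\le R\sigma_i$.
- A *price list* $y$ assigns a value in $\mathcal Y$ to each flow. Under $y$, class $c$ bids $v_y(c,\omega)=\max_e y_{c,\omega,e}$ on offer $\omega$. An empty battery or a zero value means no bid.

Let $\mu_i(s,y)$ be the vector with entries
$$\sum_{(c,\omega):\,v_y(c,\omega)=v}(s_c+g_i)\,\bar a_c(\omega),$$
rounded into $\mathcal G$. The extra $g_i$ devices per class form a buffer. It is much larger than the number of transmissions in a frame, yet harvests a negligible amount of energy. Put
$$\Phi_i(\nu,s,x)=\min_y\big\{\sigma_iW_{i-1}(\nu\oplus\mu_i(s,y))-y\cdot x\big\},\tag{6}$$
$$d(s,x,s')=B\|s'-Ps-Ax\| .$$
With $J=L_i/\sigma_i$, define
$$W_i(\nu)=\frac1{L_i}\max\sum_{j=1}^{J}\Big[(r-\epsilon\mathbf 1)\cdot x_j-d(s_j,x_j,s_{j+1})+\Phi_i(\nu,s_j,x_j)\Big].\tag{7}$$
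The maximum is over states and quotas with $s_1=s^\circ$, and also $s_{J+1}=s^\circ$ if $i<m$. We abbreviate the middle term to $d_j$.

Finally, let each spare bid $\omega_B$ on its sporadic offers. Let $\nu^\circ$ be the total stationary rates of these bids, rounded into $\mathcal G$.

**Theorem 3.** $\widehat{\mathrm{OPT}}\le TW_m(\nu^\circ)+O(\epsilon)RT$.

*Proof.* See Appendix C. ∎

**Remark 2.** Equation (7) is a longest-path problem. Its numbers of states, quotas, price lists and frames are at most $k_i^{O(F_i)}$, and $k_i\le\log_2T$. The slower levels enter only through $\nu$, which takes $(\log T)^{O(1)}$ values. Given $W_0$, all tables therefore need $\exp((\log\log T)^{O(1)})$ arithmetic operations, which is at most a constant times $T$.

## VI. Hierarchical Pricing Policy

Fast devices and members use virtual batteries. Members see the rounded harvests, and their offers are thinned at random to the nominal rates. At each level $i\ge1$, the server also simulates *ghost* devices, initially $2g_i$ per class. A ghost has the rounded harvest law of its type and i.i.d. offers at the nominal rates. It is treated as a member whose real battery is always empty.

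**Algorithm 1:** $\mathrm{Run}(i,\nu)$, called at the start of a level-$i$ window.

1. If $i=0$, refill the virtual batteries of the fast devices, run the routine of Lemma 3(b), and return.
2. Look up a maximizer $(s_j,x_j)$ of (7).
3. For each frame $j$, set $z=0$ and do the following.
   - **(a)** Repeat $Q_i$ times. Round $z$ down to a price list $y$ and call $\mathrm{Run}(i-1,\nu\oplus\mu_i(s_j,y))$. Let $X$ count the level-$i$ bids served in this call, by flow. Replace $z$ by the projection of $z+\eta_i(x_j/Q_i-X)$ onto the unit cube, where $\eta_i=\sqrt{F_i/Q_i}/(2RL_{i-1})$.
   - **(b)** Complete the quota $x_j$ without transmitting. For each missing flow $(c,\omega,e)$, remove $e$ virtual units from a device that began the frame in $c$ and has not yet spent.
   - **(c)** Reset as few virtual batteries as possible so that the class counts become $s_{j+1}+2g_i\mathbf 1$.

The policy is $\mathrm{Run}(m,\nu^\circ)$, with bids generated as follows. At the start of each block, for each level and class $c$, take the first $s_{j,c}+g_i$ devices that began the frame in $c$ and have not spent in it. There are enough of them, since $\|x_j\|\le R\sigma_i\le g_i$. They bid according to the current price list of their level.

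A served bid is recorded as the flow $f=(c,\omega,e)$ that attains its value. It triggers a virtual transmission unless the quota $x_{j,f}$ is already filled or the device has already spent in the frame. Spares bid as in Section V, and transmit when served if their real battery is full. The bandwidth and energy constraints hold by construction.

**Theorem 4.** The policy collects an expected real reward of at least $TW_m(\nu^\circ)-O(\epsilon)RT$.

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* Section IV-A covers large $R$ and bounded $T$. Otherwise, Lemma 2 and Theorems 3 and 4 give the guarantee. The tables take polynomial time by Remark 2. There are polynomially many ghosts, and each block takes polynomial time by Lemma 3. Sampling with polynomially many bits of precision adds a negligible error. ∎

## VII. Conclusion

For fixed battery size and channel memory, joint scheduling and power control in EH FL has a polynomial-time approximation scheme at every bandwidth. It has no fully polynomial scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We leave open unbounded battery size, unbounded channel memory, and partly charged initial batteries when the horizon is not long compared with the slowest recharging time.

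## Appendix

### A. Proof of Lemma 2

Run an optimal policy for Problem 1 on virtual batteries that see all harvests, and do not show it the erasures. Skip transmissions that are discarded or erased.

A transmission is discarded for at most two values of $\ell$, one through $\lambda_n$ and one through its offer. It is erased with probability at most $\epsilon$, and rounding lowers its reward by at most $\epsilon$. These losses total at most $4\epsilon RT$.

An erased harvest that raises a virtual battery is an injection of at most $B$. There are at most $BRT$ raising harvests. Those whose probability was not rounded to zero are erased with probability at most $\epsilon$. By (4), the others occur at level $i$ at an expected rate $\lesssim\alpha_{i+2}/\beta_{i+2}\le\gamma_i$. Lemma 1(a) and (5) bound the expected number of failures by $\epsilon B^2RT+o(1)T$. Rules 2 and 3 can only help. ∎

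### B. Proof of Lemma 3

*Initial channel states.* We first show that the value of the block MDP varies by only $o(1)L_0$ with the initial channel vector. Suppose that the true vector is $h$, and simulate an optimal policy for $h'$ after idling for $\alpha_1$ slots.

Let $p_n$ and $p_n'$ be the laws of channel $n$ after the pause, from $h$ and $h'$. By (1), $p_n\ge(1-\xi)p_n'$ with $\xi=o(1)$. On seeing the real state $w$, declare device $n$ *matched* with probability $(1-\xi)p_n'(w)/p_n(w)$. Its simulated channel then follows the real one. Otherwise start an independent simulated channel from $p_n'$. Draw the earlier simulated history from its conditional law.

The simulation has the correct law and is independent of the matching indicators. Real batteries dominate the simulated ones. Executing only the transmissions of matched devices loses at most $R\alpha_1+\xi RL_0=o(1)L_0$.

*Poisson coupling.* In case (b), thin the bids. In case (a), remove the bids at saturated values and add i.i.d. dummy bidders with small rates. In both cases we may assume $|\Lambda_v-\nu_v|\le2\epsilon^2$ for all $v$.

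Consider a slot after the first $\alpha_1$ slots of the block. Let $q_{nv}$ be the probability that bidder $n$ bids $v$, given the past, and let $a_{nv}$ be its stationary value. Assumption 1 gives
$$\sum_vq_{nv}\le\Gamma|\Omega|/\sigma_1=o(1).$$
Given the start of the block, the $q_{nv}$ are independent across $n$. By (1), they have means $(1+o(1))a_{nv}$. Their sum thus has variance $o(1)$, and
$$\mathbb E\Big|\sum_nq_{nv}-\nu_v\Big|\le2\epsilon^2+o(1).$$

Following Le Cam [14], a bidder that bids with probability $q$ can be coupled with a Poisson number of bids, of mean $q$ and with the same value law, with error at most $q^2$. Given the past, the bid counts are therefore within total variation distance
$$\sum_n\Big(\sum_vq_{nv}\Big)^2+\sum_v\Big|\sum_nq_{nv}-\nu_v\Big|$$
of independent Poisson counts with means $\nu$. The expectation of this distance is at most $2\epsilon+o(1)$.

In every slot, draw such Poisson counts by maximal coupling with the real counts. They are independent of the past and of the fast devices, so they generate a block MDP. Only counts truncated at $R$ matter. Their law lives on a set of constant size and is computed by adding one bidder at a time, so the coupling takes polynomial time.

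For (b), run the policy of Fact 1 on this block MDP, and serve real bids when the counts agree.

For (a), the given policy induces a policy for the block MDP. Replace any served bid of saturated value by a Poisson bid of the highest saturated value. Fewer than $R$ of these arrive with probability at most $4/\bar\nu\le\epsilon$, by Chebyshev's inequality.

In both cases, an exceptional slot costs at most $R$. ∎

### C. Proof of Theorem 3

Fix a policy for the rounded system. At the start of each level-$i$ frame, count all devices in each non-full class and round down to a multiple of $L_{i-1}$. This defines a state $s_j$, since at most $RL_i$ devices have spent since the last refill.

Let $\tilde X_j$ count all level-$i$ flows in the frame. Call a flow *counted* unless one of the following holds:

1. More than $g_i/2$ changes occurred at level $i$ between the start of the frame and the start of the current block.
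2. Its offer is rare and the device's battery changed earlier in the current block.

Let $X^i$ denote the counted flows in the interval under discussion. Let $x_j$ be the counted flows of frame $j$, rounded down to a quota.

*Step 1: One block.* Fix price lists $y^1,\dots,y^m$. Let $s^i$ be the state of the current level-$i$ frame, and put $\nu=\nu^\circ\oplus\bigoplus_i\mu_i(s^i,y^i)$. Let every slow device bid $\omega_B$ on sporadic offers. Unless condition 1 holds for its level, let it also bid on rare offers, according to its class at the start of the block.

The value $v_y(c,\omega)$ of a frequent offer is zero or saturated, since $g_i/\sigma_i=Q_i\ge\bar\nu$. The same holds for a rare offer in the full class of a type with spares, since there $s_c\ge\bar\nu\alpha_{i+2}$. Every other class that bids on rare offers has at most $s_c+L_{i-1}+g_i/2\le s_c+g_i$ devices.

The $m+1$ roundings into $\mathcal G$ lose at most $\epsilon^2$ at each unsaturated value. Sporadic offers of members have total rate $\lesssim\sum_iF_i\alpha_{i+2}/\beta_{i+2}=o(1)$. Hence Lemma 3(a) applies.

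The price of each counted flow is at most the bid of its device or a saturated value. Writing $U_0$ for the reward from fast devices and sporadic offers, we obtain
$$\mathbb E\Big[U_0+\sum_{k\ge1}y^k\cdot X^k\,\Big|\,\text{past}\Big]\le L_0(W_0(\nu)+\varepsilon_0),\qquad\varepsilon_0=O(\epsilon)R .$$

*Step 2: Induction.* For a level-$i$ window, let $U_i$ be the sum of $U_{i-1}$ over its subwindows, plus $\sum_j[(r-\epsilon\mathbf 1)\cdot x_j-d_j]$. If $i<m$, take $s_{J+1}=s^\circ$. We claim that, for all $y^{i+1},\dots,y^m$ and $\nu=\nu^\circ\oplus\bigoplus_{k>i}\mu_k(s^k,y^k)$,
$$\mathbb E\Big[U_i+\sum_{k>i}y^k\cdot X^k\,\Big|\,\text{past}\Big]\le L_i(W_i(\nu)+\varepsilon_i),\tag{8}$$
where $\varepsilon_i-\varepsilon_{i-1}\lesssim\gamma_i$.

Consider frame $j$. For each of its $Q_i$ subwindows, take the expectations of $X^i$ and of $U_{i-1}+\sum_{k>i}y^k\cdot X^k$ given the start of that subwindow. Let $\bar X$ and $\bar U$ be the respective sums. The induction hypothesis holds for all price lists $y$ simultaneously, and gives
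$$\bar U\le\sigma_iW_{i-1}(\nu\oplus\mu_i(s_j,y))-y\cdot\bar X+\sigma_i\varepsilon_{i-1}.$$
Choosing the minimizer in (6) for $x_j$ yields
$$\bar U\le\Phi_i(\nu,s_j,x_j)+\|x_j-\bar X\|+\sigma_i\varepsilon_{i-1}.$$
Each subwindow has at most $RL_{i-1}$ flows. Rounding and the orthogonality of martingale differences give
$$\mathbb E\|x_j-\bar X\|\le F_iL_{i-1}+RL_{i-1}\sqrt{F_iQ_i}\lesssim\gamma_i\sigma_i .$$
The realized sequence $(s_j,x_j)$ is feasible in (7). Summing over $j$ proves (8). In particular, $\mathbb EU_m\le TW_m(\nu^\circ)+O(\epsilon)RT$.

*Step 3: Comparison with the reward.* The total reward exceeds $U_m$ by at most
$$\epsilon RT+\sum\big(\|\tilde X_j-x_j\|+d_j\big),\tag{9}$$
where the sum is over all frames of all levels.

By Lemma 1(b), at most $2(B+1)RT/g_i$ level-$i$ frames meet condition 1. They contain $\lesssim T/Q_i$ flows. There are at most $(B+1)RT$ changes in total. In the rest of its block, each is followed by at most $L_0\Gamma|\Omega|/\beta_1=o(1)$ expected rare offers of that device. So condition 2 removes $o(1)T$ flows. Rounding removes at most $F_iL_{i-1}$ flows per frame. Thus $\mathbb E\sum\|\tilde X_j-x_j\|=o(1)T$.

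The state $s_j$ differs from the true class counts by a rounding error of norm at most $2F_iL_{i-1}$, and by a constant vector on the full classes, which $P$ fixes. Lemma 4 therefore gives
$$\mathbb Ed_j\lesssim\gamma_i\sigma_i+\mathbb E\|\tilde X_j-x_j\|,$$
apart from the refill at the end of a window with $i<m$. At such a level, the rounded harvest probability is at least $1/(2\alpha_{i+1})$. By Lemma 1(b), the refill adds $\lesssim\alpha_{i+1}\le\gamma_iL_i$ in expectation. The expected sum in (9) is thus $o(1)T$. ∎

### D. Proof of Theorem 4

*Step 1: Induction.* For a call $\mathrm{Run}(i,\nu)$, let $G_i$ be the sum of

- the virtual rewards of the fast devices;
- the values of the served bids of spares and of levels above $i$;
- the terms $r\cdot\min\{X_j,x_j\}-d_j$ over all frames of levels $1,\dots,i$ in the call, where $X_j$ counts the served bids of that level and frame.

We claim that
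$$\mathbb E[G_i\mid\text{past}]\ge L_i(W_i(\nu)-\varepsilon_i),\tag{10}$$
with $\varepsilon_0=O(\epsilon)R$ and $\varepsilon_i-\varepsilon_{i-1}\lesssim\gamma_i$. All rates are rounded down, so in every block the stationary bid rates dominate the argument of $\mathrm{Run}(0,\cdot)$. Lemma 3(b) gives (10) for $i=0$.

Consider frame $j$ at level $i$. In its $k$th subwindow, let $z_k,y_k,X^{(k)}$ be the quantities in step 3(a), and put $\delta_k=x_j/Q_i-X^{(k)}$. This subwindow contributes $G_{i-1}-y_k\cdot X^{(k)}$ to $G_i$. By induction and (6), its expected contribution is at least
$$\Phi_i(\nu,s_j,x_j)/Q_i+\mathbb E[y_k\cdot\delta_k]-L_{i-1}\varepsilon_{i-1}.$$

For any point $z^*$ of the cube, the standard analysis of projected gradient steps [17] gives, on every sample path,
$$\sum_k(z^*-z_k)\cdot\delta_k\le\frac{F_i}{2\eta_i}+\frac{\eta_i}{2}Q_i(2RL_{i-1})^2=2R\sigma_i\sqrt{F_i/Q_i}.$$
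Take $z^*$ to be the indicator of the positive entries of $x_j-X_j$. Since $z_k-\epsilon\mathbf 1\le y_k\le z_k$,
$$\sum_ky_k\cdot\delta_k\ge\|(x_j-X_j)^+\|-\epsilon\|x_j\|-2R\gamma_i\sigma_i .$$
Also $r\cdot\min\{X_j,x_j\}\ge r\cdot x_j-\|(x_j-X_j)^+\|$, so the shortfall cancels. The expected contribution of the frame is at least the $j$th summand of (7), minus $\sigma_i(\varepsilon_{i-1}+2R\gamma_i)$. This proves (10).

*Step 2: Real rewards.* The quantity $G_m+\sum d_j$ can exceed the real reward for three reasons.

First, a device may be served after it has spent in the same frame. This can happen only within the block in which it spent. The expected number of such bids is at most $RT\cdot L_0\Gamma|\Omega|/\sigma_1=o(1)T$.

Second, a spare may be served when it is not full. By (4) and Assumption 1, this happens at level $i$ at an expected rate $\lesssim\alpha_{i+2}/\beta_{i+2}\le\gamma_i$.

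Third, virtual transmissions may fail. By Lemma 1(a), it suffices to bound the injections, which are of three kinds.

*Fast devices.* By Lemma 1(b), a refill injects at most $RB^2\alpha_1=o(1)L_0$ in expectation.

*Ghosts.* Count their initial energy and all their harvests as injections. At level $i$, the expected total is at most $2g_iF_iB(1+T/\beta_i)\lesssim\gamma_iT$.

*Step 3(c).* A frame starts with counts $S=s_j+2g_i\mathbf 1$. If $S'$ denotes the counts after step 3(b), the injection is at most
$$B\|S'-s_{j+1}-2g_i\mathbf 1\|\le d_j+B\|S'-PS-Ax_j\|+2Bg_i\|P\mathbf 1-\mathbf 1\| .$$
The last term is at most $4Bg_iF_i\sigma_i/\beta_i\lesssim\gamma_i\sigma_i$. The flows actually spent agree with $x_j$, except for devices that harvested earlier in the frame. The choice of spenders does not depend on the level-$i$ harvests of that frame. Hence the expected number of exceptions is at most $R\sigma_i^2/\beta_i$. By Lemma 4, the middle term has expectation $\lesssim\gamma_i\sigma_i$.

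The expected injections thus total at most $\mathbb E\sum d_j+o(1)T$. The expected real reward is at least $\mathbb EG_m-o(1)T$, and (10) completes the proof. ∎

### E. Proof of Corollary 1

Alternate pauses of $t_1=\lceil MB/\lambda_{\min}\rceil$ slots with runs of $T=Mt_1$ slots. By Markov's inequality, each device is full after a pause with probability at least $1-\epsilon$. In each run, simulate the policy of Theorem 1 from full batteries. Its decisions do not depend on the harvests of the pause, so failures cost at most $\epsilon RT$. Channels are unaffected by the policy, so no policy can expect more in these $T$ slots than $\mathrm{OPT}$ for the current channel states. The average loss is at most $3\epsilon R$.

For the second claim, delete transmissions of zero reward. Let $g(\rho)$ be the value of the LP over stationary single-device state-action frequencies with total transmission frequency at most $\rho$. Then $g$ is concave and $g(R)\ge g^*$.

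Run independent stationary copies of the devices according to an optimal solution, using the real harvests. Let each simulated channel follow the real one once they meet. A device that idles until then, and until its battery is full, can afterwards execute any subset of its copy's requests.

If there are more than $R$ requests, serve $R$ of them at random. A request is dropped with probability at most $\mathbb E(Z+1-R)^+/R$, where $Z$ counts the other requests. This is at most $2\epsilon$ if $\rho=R\ge M^2$, which settles large $R$. It is at most $\epsilon$ if $\rho=\epsilon$.

Now let $R<M^2$. If $g(\epsilon)<\epsilon r_{\min}$, the frequency constraint is slack, so $g(\epsilon)=g(R)$ and the policy above suffices. Otherwise $g^*\ge\epsilon r_{\min}/2$, and the first claim with accuracy $\epsilon^2r_{\min}/(2M^2)$ suffices. Rescaling $\epsilon$ finishes the proof. ∎

### F. Proof of Theorem 2

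The notation here is local, and hidden constants are absolute. It is NP-complete to decide whether some subfamily of given triples $S_1,\dots,S_N$ partitions $\{1,\dots,K\}$ [20]. Let $\Theta$ be a large constant multiple of $N+K$, and set
$$\lambda=\Theta^{-5},\qquad\eta=\Theta^{-10},\qquad\theta=1/(2K),\qquad T=\Theta^{25}.$$
Device $n$ harvests with probability $\lambda$. Its channel takes each state $k\in S_n$ with probability $\eta$, and state 0 otherwise. A transmission in state $k$ pays $w_n+k\theta$, with $w_n$ chosen below.

Let $x\in\{0,1\}^N$ be the batteries just after the transmission in a slot. Put $a_{nk}=|\{l\in S_n:l\ge k\}|$. In the next slot, device $n$ is full and has state at least $k\ge1$ with probability $q_{nk}=\eta a_{nk}(x_n+\lambda(1-x_n))$. Define
$$\phi(x)=\theta\sum_{k=1}^K\Big[1-\prod_n(1-q_{nk})\Big]+\lambda\sum_nw_n(1-x_n).$$
Crediting $w_n$ when a battery fills shows that every policy earns at most $\sum_{t<T}\mathbb E\phi(x_t)+N+1$. A policy that always serves the highest positive state among the full devices earns at least $\sum_{t<T}\mathbb E\phi(x_t)$.

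Let $Y_k=\sum_na_{nk}x_n$, $t_k=K-k+1$, and $D(x)=\sum_k(Y_k-t_k)^2$. Then $D(x)=0$ if $x$ is a partition, and $1\le D(x)\le9\Theta^3$ otherwise. Inclusion–exclusion to second order gives
$$\phi(x)=\theta\sum_k\Big[\sum_n\Big(q_{nk}+\frac{q_{nk}^2}{2}\Big)-\eta^2t_kY_k+\frac{\eta^2t_k^2}{2}\Big]+\lambda\sum_nw_n(1-x_n)-\frac{\theta\eta^2}{2}\big[D(x)+O(1/\Theta)\big].$$
The first sum is affine on $\{0,1\}^N$, and its coefficient of $x_n$ lies in $(0,2\eta]$. Choose $\lambda w_n$ equal to that coefficient. All rewards then lie in $(0,1)$, and
$$\phi(x)=c-\frac{\theta\eta^2}{2}\big[D(x)+O(1/\Theta)\big]$$
for an explicitly computable $c$. If no partition exists, then $\mathrm{OPT}/T\le c-\frac{\theta\eta^2}{2}(1-O(1/\Theta))$.

Suppose that a partition $x^*$ exists. Serve the highest positive state among the full devices whenever there is one. Otherwise drain a full device outside $x^*$, if there is one.

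A device of $x^*$ is empty with probability at most $3\eta/\lambda$. If a device outside $x^*$ remains full after a slot, then the next slot has a positive state or a drain. There are at most $N+N\lambda T$ drains in expectation. Hence $x_t\ne x^*$ in an expected fraction $O(\Theta^{-4})$ of the slots, and $\mathrm{OPT}/T\ge c-O(\theta\eta^2/\Theta)$.

The two cases differ by at least $\theta\eta^2T/4$. Take $\epsilon=\theta\eta^2/16$, which is inverse polynomial. Simulating the hypothetical policy polynomially many times then distinguishes the cases with bounded error. ∎

## References

[1] B. Güler and A. Yener, "Energy-harvesting distributed machine learning," *Proc. IEEE ISIT*, 2021.

[2] K. Zhang, X. Cao, and K. B. Letaief, "Federated learning with energy harvesting devices: An MDP framework," arXiv:2405.10513, 2024.

[3] K. Zhang, X. Cao, and K. B. Letaief, "Decentralized federated learning with energy harvesting devices," arXiv:2602.14051, 2026.

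[4] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[5] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, no. 2, 1999.

[6] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," *Proc. NeurIPS*, 2023.

[7] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," *Proc. NeurIPS*, 2025.

[8] D. Narasimha and N. Gast, "Model predictive control is almost optimal for heterogeneous restless multi-armed bandits," arXiv:2511.08097, 2025.

[9] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132, 2026.

[10] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, no. 1, 2010.

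[11] R. Kleinberg and N. Immorlica, "Recharging bandits," *Proc. IEEE FOCS*, 2018.

[12] P. Blasco and D. Gündüz, "Multi-access communications with energy harvesting: A multi-armed bandit model and the optimality of the myopic policy," arXiv:1501.00329, 2015.

[13] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, 1985.

[14] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, vol. 10, 1960.

[15] J. Li and W. Yuan, "Stochastic combinatorial optimization via Poisson approximation," *Proc. ACM STOC*, 2013.

[16] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Mach. Learn.*, vol. 49, 2002.

[17] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *Proc. ICML*, 2003.

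[18] S. Agrawal and N. R. Devanur, "Fast algorithms for online stochastic convex programming," *Proc. ACM-SIAM SODA*, 2015.

[19] S. M. Kakade, *On the Sample Complexity of Reinforcement Learning*, Ph.D. thesis, University College London, 2003.

[20] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
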